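# Reference Tracking and Observer Design without an Exosystem for a Space-Fractional Model of Gas Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a space fractional partial differential equation (FPDE) of order $1+\alpha$, $0<\alpha\le1$, for gas pressure in a fractured channel. The downstream pressure is controlled, the upstream pressure and flux are measured, and the downstream pressure gradient must follow a continuous reference. The coefficients and the bounded spatial profile of the source are known. The initial pressure and the bounded amplitude of the source are unknown, and no signal model is assumed. For exact measurements, we prove that the pressure can be estimated asymptotically if and only if an explicit entire function has no zero in the closed right half-plane. A second necessary and sufficient condition characterizes asymptotic tracking. Linear controllers suffice, and necessity holds among all causal controllers. For profiles that start like a power, we find the optimal exponential rates. For $\alpha<1$ and a uniform source on an interior subinterval, measurement noise of size $\delta$ leads to a least tracking error of exact order $(\log 1/\delta)^{-\alpha(1+2\alpha)/(1+\alpha)}$.

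**Key words.** Reference tracking, unknown input observers, fractional systems, Mittag-Leffler functions, zero dynamics.

## 1. INTRODUCTION

Output regulation asks for a feedback that makes an output follow a reference despite disturbances. The usual theory assumes that these signals are generated by a known finite-dimensional exosystem. See [17] for regular linear systems, [5] for backstepping designs for parabolic PDEs, and [14] for recent finite-dimensional regulators. Boundary disturbances without a model can be treated by active disturbance rejection, as in [12] for the heat equation and [11] for boundary control systems. These works give sufficient conditions. Disturbance decoupling in infinite dimensions is studied geometrically in [3]. In finite dimensions, estimation under unknown inputs is governed by Hautus's strong detectability [10] and its functional versions [4].

For FPDEs, boundary control has mostly concerned time fractional equations, e.g., [22]. The space fractional operator $\partial_x\,{}^CD_x^\alpha$ has been analyzed through semigroups [2, 21] and viscosity solutions [16]. A recent survey is [20]. Fractional fluxes of this kind model gas flow in fractured rock [1].

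The closest work is that of Ghaffour and Laleg-Kirati [7], who posed the problem of tracking the downstream pressure gradient from upstream measurements. Their main theorem states that a tracking controller combined with an adaptive observer gives an asymptotically stable closed loop. There, the signals come from an exosystem, the feedback uses the state of that exosystem, and the regulator equation is assumed to be solvable.

The objective of this paper is to remove these three assumptions and to determine exactly when the problem can be solved. Let $f\in L^\infty(0,1)$, $f\ne0$, be the known source profile, and let the permeability be known and bounded away from zero. With $E$ the Mittag-Leffler function, put
$$N_f(s)=\int_0^1(1-x)^\alpha E_{1+\alpha,1+\alpha}\big(s(1-x)^{1+\alpha}\big)f(x)\,dx .$$
The first three contributions concern exact measurements.

1. The pressure can be estimated asymptotically, for all bounded initial states and source amplitudes, if and only if $N_f$ has no zero in $\operatorname{Re}s\ge0$. In that case one linear controller makes the tracking and observer errors vanish, and the pressure converges uniformly to a solution that tracks exactly (Theorems 7.1 and 8.1). Tracking alone has its own necessary and sufficient condition (Theorem 6.2). No relative degree is assumed, so $f$ may vanish near the sensor.
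2. If $f$ starts like a power at the left end of its support, we determine the optimal exponential rates. They are finite.
3. The conditions hold for uniform production on any subinterval. For every $\alpha$, they fail for some positive polynomial $f$ (Section 9).
4. For uniform production on an interior subinterval and $\alpha<1$, we find the sharp logarithmic effect of measurement noise (Theorem 8.4).

Amplitudes are measured relative to the permeability, and rates in the corresponding rescaled time. The upstream disturbance acts through the fractional flux, for the reason given in Remark 3.1. The pressure itself stays bounded only under a balance condition (Remark 8.3). No result of [7] is used.

The core argument adapts the classical analytic continuation method behind the half-line Tauberian theorems of Nyman [18] and Gurarii [9]. The passage to linear estimators uses the duality principle of optimal recovery, due to Smolyak; see [15].

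Section 2 collects preliminaries, and Section 3 states the problem. Section 4 solves the FPDE on the interval. Section 5 studies the stability of the solutions that the sensor cannot see. Sections 6, 7 and 8 treat tracking, observation and the closed loop. Examples, a conclusion and two appendices follow.

## 2. Fractional Calculus Preliminaries

Throughout, $0<\alpha\le1$ and $\beta=1+\alpha$. Convolution on $(0,x)$ in space is denoted by $\star$, convolution on $(0,t)$ in time by $*$, and the Laplace transform by $\mathcal L$.

**Definition 2.1** ([19]). The fractional integral, the Caputo derivative and the Mittag-Leffler function are
$$\mathcal J^\gamma\phi=\frac{x^{\gamma-1}}{\Gamma(\gamma)}\star\phi,\qquad {}^CD_x^\alpha\phi=\mathcal J^{1-\alpha}\phi',\qquad E_{\beta,\gamma}(z)=\sum_{k\ge0}\frac{z^k}{\Gamma(k\beta+\gamma)},$$
with $\mathcal J^0$ the identity. For $s\in\mathbb C$ and $\phi\in L^\infty(0,1)$, we set
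$$Z_s(x)=E_{\beta,1}(sx^\beta),\qquad W_s(x)=x^\alpha E_{\beta,\beta}(sx^\beta),$$
$$N_\phi(s)=(W_s\star\phi)(1),\qquad M_\phi(s)=(W_s'\star\phi)(1)=(W_s\star\phi)'(1).$$

The series give $Z_s'=sW_s$, $W_s'=x^{\alpha-1}E_{\beta,\alpha}(sx^\beta)$ and $\partial_x{}^CD_x^\alpha Z_s=sZ_s$. They also give
$$\|W_s\star\phi\|_{C^1}\le 2E_{\beta,\beta}(|s|)\|\phi\|_\infty\le Ce^{|s|^{1/\beta}}\|\phi\|_\infty. \tag{2.1}$$
Thus $N_\phi$ and $M_\phi$ are entire of order at most $1/\beta<1$. If $N_\phi\equiv0$, all the moments $\int_0^1(1-x)^{\alpha+k\beta}\phi\,dx$ vanish, so $\phi=0$ by the Weierstrass theorem.

**Lemma 2.2.** *The unique bounded solution of $v=c_0+c_1x^\alpha/\Gamma(\beta)+\mathcal J^\beta(sv-\phi)$ is $v=c_0Z_s+c_1W_s-W_s\star\phi$.*

*Proof.* Sum the Neumann series of the Volterra operator $s\mathcal J^\beta$. ∎

Fix $\theta_1\in(\pi/2,\pi\beta/2)$. For $|\arg s|\le\theta_1$, write $\rho=s^{1/\beta}$, so that $\operatorname{Re}\rho\ge c|\rho|$ with $c>0$.

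**Lemma 2.3.** *For $|\arg s|\le\theta_1$, $|s|\ge1$ and $0<x\le1$,*
$$Z_s(x)=\tfrac1\beta e^{\rho x}+O\big((1+|\rho|x)^{-\beta}\big),\qquad W_s(x)=\tfrac1\beta\rho^{-\alpha}e^{\rho x}+r_s(x),$$
$$|r_s(x)|\le C|\rho|^{-\alpha}(1+|\rho|x)^{-1-\beta},\qquad |r_s'(x)|\le Cx^{\alpha-1}(1+|\rho|x)^{-2\beta}.$$
*In particular, $\|r_s\|_{L^1}\le C|s|^{-1}$ and $\|r_s'\|_{L^1}\le C|\rho|^{-\alpha}$.*

*Proof.* For $\alpha=1$, use $Z_s=\cosh\rho x$ and $W_s=\rho^{-1}\sinh\rho x$. For $\alpha<1$, [19, Theorem 1.3] gives, as $z\to\infty$ with $|\arg z|\le\theta_1$,
$$E_{\beta,\gamma}(z)=\tfrac1\beta z^{(1-\gamma)/\beta}e^{z^{1/\beta}}-\frac{z^{-1}}{\Gamma(\gamma-\beta)}-\frac{z^{-2}}{\Gamma(\gamma-2\beta)}+O(|z|^{-3}). \tag{2.2}$$
Apply this with $z=sx^\beta$ when $|\rho|x\ge1$. The term $z^{-1}$ is absent for $\gamma=\beta$ and $\gamma=\alpha$. When $|\rho|x\le1$, the bounds follow from the series. ∎

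**Lemma 2.4.** *If $\operatorname{Re}s\ge0$ and $s\ne0$, then $(|Z_s|^2)'>0$ on $(0,1]$. Consequently, $Z_s(1)$ and $W_s(1)$ do not vanish for $\operatorname{Re}s\ge0$.*

*Proof.* For $\alpha=1$, write $\rho=a+ib$ with $a\ge|b|$ and $a>0$. The derivative is $a\sinh2ax-b\sin2bx>0$.

Let $\alpha<1$. As a power series in $x^\beta$,
$$|Z_s|^2=1+\frac{2\operatorname{Re}s}{\Gamma(\beta+1)}x^\beta+\Big(\frac{|s|^2}{\Gamma(\beta+1)^2}+\frac{2\operatorname{Re}(s^2)}{\Gamma(2\beta+1)}\Big)x^{2\beta}+\cdots.$$
Since $\Gamma(2\beta+1)>2\Gamma(\beta+1)^2$, the derivative is positive for small $x>0$. Suppose it has a first zero $x_0\in(0,1]$. Then $\phi=\operatorname{Re}(\overline{Z_s(x_0)}Z_s)$ satisfies $\phi'(x_0)=0$ and $\phi<\phi(x_0)$ on $[0,x_0)$. At a critical point, the integration by parts formula [16, Proposition 2.1] reads
$$\partial_x{}^CD_x^\alpha\phi(x_0)=\frac{\alpha}{\Gamma(1-\alpha)}\Big[\frac{\phi(0)-\phi(x_0)}{x_0^{\beta}}+\beta\int_0^{x_0}\frac{\phi(y)-\phi(x_0)}{(x_0-y)^{1+\beta}}dy\Big].$$
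The right side is negative, whereas the left side equals $|Z_s(x_0)|^2\operatorname{Re}s\ge0$. This is a contradiction.

The last assertion follows from $Z_s(0)=1$, $Z_s'=sW_s$ and $W_0(1)=1/\Gamma(\beta)$. ∎

For $\omega>0$, let $\Sigma_\omega$ be the closed sector $|\arg(s+\omega)|\le\theta$, where $\theta\in(\pi/2,\theta_1)$ is taken as close to $\pi/2$ as needed. By Lemmas 2.3 and 2.4, we can fix $\omega_0>0$ such that $Z_s(1)W_s(1)\neq0$ on $\Sigma_{\omega_0}$.

The next two lemmas are standard.

**Lemma 2.5.** *Let $F$ be Banach space valued and holomorphic near $\Sigma_\omega$, with $\|F(s)\|\le C(1+|s|)^{-\gamma}$, $\gamma\in\mathbb R$. Then $k(t)=\frac1{2\pi i}\int_{\partial\Sigma_\omega}e^{st}F(s)\,ds$ satisfies*
$$\|k^{(j)}(t)\|\le C_je^{-\omega t}\min(t,1)^{\gamma-1-j},\qquad t>0,\ j\ge0.$$
*If $\gamma>0$, then $\mathcal Lk=F$.*

*Proof.* For $t\ge1$, estimate the integral directly. For $t<1$, first replace the part of the contour in $|s+\omega|<1/t$ by a circular arc. Fubini's theorem and Cauchy's formula give $\mathcal Lk=F$. ∎

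**Lemma 2.6.** *If a quotient of two entire functions of order less than one is entire and bounded on a half-plane, then it is constant.*

*Proof.* The quotient has order less than one [13]. The Phragmén–Lindelöf principle bounds it on the complementary half-plane, and Liouville's theorem applies. ∎

## 3. Problem Statement

### 3.1. Gas production model

The pressure satisfies, for $0<x<1$ and $t>0$,
$$\begin{cases}\partial_tP-\kappa(t)\,\partial_x{}^CD_x^\alpha P=d_1(t)f(x),\\ {}^CD_x^\alpha P(0,t)=d_2(t),\qquad P(1,t)=u(t),\qquad P(x,0)=P_0(x).\end{cases}\tag{3.1}$$
All data are real, and the physical constants are absorbed into $\kappa$ and $f$. The standing assumptions are:

- the scaled permeability $\kappa$ is known, locally integrable, and satisfies $\kappa\ge\kappa_0>0$;
- the profile $f\in L^\infty(0,1)$ is known and nonzero;
- $P_0\in L^\infty(0,1)$ and $d:=d_1/\kappa\in L^\infty(0,\infty)$ are unknown, as are their bounds;
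- $d_2$ is measurable and locally bounded, and the reference $y_d$ is continuous on $[0,\infty)$.

Every bounded $d_1$ is allowed. If $\kappa$ is bounded, the allowed $d_1$ are exactly the bounded ones. As in [7], the measurements and the tracking error are
$$z_m(t)=P(0,t),\qquad y_m(t)={}^CD_x^\alpha P(0,t)=d_2(t),\qquad e(t)=P_x(1,t)-y_d(t).$$

**Remark 3.1.** In [7] the upstream condition is $P_x(0,t)=d_2(t)$, which agrees with (3.1) for $\alpha=1$. Let $\alpha<1$, and consider a classical solution with $P_x$ continuous up to $x=0$. Then
$${}^CD_x^\alpha P(x,t)=(P_x(0,t)+o(1))\,x^{1-\alpha}/\Gamma(2-\alpha),$$
so the upstream flux is zero; compare [20]. Integrating the equation gives $\int_{t_1}^{t_2}\kappa\,{}^CD_x^\alpha P(x,t)\,dt=O(x)$, which forces $P_x(0,t)=0$. For such solutions, the slope condition can therefore hold only with $d_2=0$, and this case is contained in (3.1).

Applying $\mathcal J^\beta$ to (3.1) and integrating in time leads to the following definition.

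**Definition 3.2.** A solution on $(0,T]$ is a bounded continuous function on $[0,1]\times(0,T]$ such that $P(1,t)=u(t)$ and
$$\int_0^t\kappa(\sigma)\Big[P(x,\sigma)-P(0,\sigma)-\frac{d_2(\sigma)x^\alpha}{\Gamma(\beta)}\Big]d\sigma=\mathcal J^\beta\Big[P(\cdot,t)-P_0-f\int_0^td_1\Big](x).\tag{3.2}$$

The change of time $\tau=\int_0^t\kappa\ge\kappa_0t$ replaces $(\kappa,d_1)$ by $(1,d)$ in (3.2). **From now on we use this rescaled time and call it $t$.**

### 3.2. Controllers and solvability conditions

**Definition 3.3.** A *controller* computes $u(t)$, and possibly an estimate $\hat P(\cdot,t)$, from $z_m,y_m,y_d$ on $(0,t]$. It may be nonlinear, time-varying and discontinuous. We require only that, for all data and all $T$, the closed loop has exactly one solution on $(0,T]$, and that $P_x(1,t)$ exists for $t>0$.

The conditions for observation and for tracking are:

**(O)** $N_f(s)\ne0$ whenever $\operatorname{Re}s\ge0$.

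**(T)** $M_f/N_f$ has no pole in $\operatorname{Re}s>0$, and $M_f$ vanishes at every zero of $N_f$ on the imaginary axis.

Clearly (O) implies (T). For rates we also use a condition on the left edge of the source:

**(E)** For some $a\in[0,1)$, $\nu\ge0$ and $c\ne0$, we have $f=0$ on $(0,a)$ and $f(x)\sim c(x-a)^\nu$ as $x\downarrow a$.

## 4. Fundamental Solution of the Space FPDE

### 4.1. Analytic solution

Define
$$R(s)\phi=\frac{N_\phi(s)}{Z_s(1)}Z_s-W_s\star\phi,\qquad R_0(s)=W_s-\frac{W_s(1)}{Z_s(1)}Z_s,\qquad R_1(s)=\frac{Z_s}{sW_s(1)}.$$
The functions $R$, $R_0$ and $R_1-\Gamma(\beta)/s$ are holomorphic near $\Sigma_{\omega_0}$. Let $G(t)$, $G_0(x,t)$ and $\bar G_1(x,t)$ be their inverse transforms, and put $G_1=\Gamma(\beta)+\bar G_1$.

A *datum* is a pair $\mathbf d=(P_0,d)$, with norm $\|\mathbf d\|=\max(\|P_0\|_\infty,\|d\|_\infty)$. The data form the dual of $X=L^1(0,1)\times L^1(0,\infty)$. The *free response* of $\mathbf d$ and its upstream trace are
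$$p(t)=G(t)P_0+\int_0^tG(t-\sigma)f\,d(\sigma)\,d\sigma,\qquad w(t)=p(0,t).$$

**Theorem 4.1.**

(i) *With $t_1=\min(t,1)$,*
$$\|G(t)\phi\|_\infty+t_1^{1/\beta}\|G(t)\phi\|_{C^1}\le Ce^{-\omega_0t}\|\phi\|_\infty,$$
$$\|G_0(\cdot,t)\|_\infty+\|G_0(\cdot,t)\|_{C^1[1/2,1]}\le Ct_1^{-1/\beta}e^{-\omega_0t},\qquad\|\bar G_1(\cdot,t)\|_\infty\le Ct_1^{1/\beta-1}e^{-\omega_0t}.$$

(ii) *The functionals $\mathbf d\mapsto p(x,t)$ and $\mathbf d\mapsto p_x(x,t)$ belong to $X$ and depend continuously on $(x,t)\in[0,1]\times(0,\infty)$.*

(iii) *Let $v$ be continuous on $(0,\infty)$ and $O(t^{-1/\beta})$ at $0$. Then*
$$P=p+G_0*d_2+G_1*v\tag{4.1}$$
*solves (3.1) with $u=G_1(1,\cdot)*v$, and for every $t>0$,*
$$P_x(1,t)=p_x(1,t)+\big(\partial_xG_0(1,\cdot)*d_2\big)(t)+v(t).\tag{4.2}$$

*Proof.* See Appendix A. ∎

### 4.2. Uniqueness

**Theorem 4.2.** *For given $\mathbf d$, $d_2$ and $u$, system (3.1) has at most one solution on $(0,T]$.*

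*Proof.* Let $P$ be a solution with zero data and zero inputs. Put $Q(t)=\int_0^tP$ and $F(s)=\int_0^Te^{s(T-t)}Q(t)\,dt$. By (3.2),
$$F=F|_{x=0}+\mathcal J^\beta(sF+Q(T)),\qquad F|_{x=1}=0.$$
Lemma 2.2 gives $F(s)=-R(s)Q(T)$ for $\operatorname{Re}s\ge0$, so $F$ is bounded there. It is bounded for $\operatorname{Re}s\le0$ by its definition, and tends to zero as $s\to-\infty$. By Liouville's theorem $F=0$, hence $P=0$. ∎

## 5. Stability Conditions

**Definition 5.1.** A datum is *hidden up to time $T$* if $w=0$ on $(0,T]$. Let $\mathcal H_T$ be the set of such data with $\|\mathbf d\|\le1$, and put
$$\varepsilon_{\rm tr}(T)=\sup_{\mathcal H_T}|p_x(1,T)|,\qquad\varepsilon_{\rm ob}(T)=\sup_{\mathcal H_T}\|p_x(\cdot,T)\|_\infty.$$

Both quantities are at most $C(1+T^{-1/\beta})$.

**Lemma 5.2.** *If $\mathbf d$ is hidden up to time $T$, then for all $s\in\mathbb C$,*
$$\int_0^Te^{-st}p(t)\,dt=W_s\star\Big(e^{-sT}p(T)-P_0-f\int_0^Te^{-st}d(t)\,dt\Big).\tag{5.1}$$

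*Proof.* Here (3.2) reads $\int_0^tp=\mathcal J^\beta[p(t)-P_0-f\int_0^td]$. Apply the map $F\mapsto e^{-sT}F(T)+s\int_0^Te^{-st}F\,dt$ to both sides, and use Lemma 2.2. ∎

**Theorem 5.3.** *Under (T), $\varepsilon_{\rm tr}(T)\to0$ as $T\to\infty$. Under (O), $\varepsilon_{\rm ob}(T)\to0$, and $\sup_{\mathcal H_T}|\int_{T-r}^Td|\to0$ for every fixed $r>0$.*

*Proof.* Take $T_j\to\infty$ and $(P_0^j,d^j)\in\mathcal H_{T_j}$, with free responses $p^j$. Extend $d^j$ by zero to negative times. Along a subsequence, $d^j(T_j+\cdot)$ converges weakly-$*$ in $L^\infty(-\infty,0)$ to some $d^\infty$.

The function $G(\cdot)f$ belongs to $L^1(0,\infty;C^1[0,1])$. Approximating it by simple functions shows that, for each $t\le0$,
$$p^j(T_j+t)\longrightarrow p^\infty(t):=\int_0^\infty G(\sigma)f\,d^\infty(t-\sigma)\,d\sigma\quad\text{in }C^1[0,1].$$
The limit is bounded and continuous in $C^1[0,1]$ on $(-\infty,0]$.

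Put $\phi=p^\infty(0)$ and $D(s)=\int_{-\infty}^0e^{-st}d^\infty\,dt$ for $\operatorname{Re}s<0$. Multiply (5.1) by $e^{sT_j}$ and pass to the limit:
$$\int_{-\infty}^0e^{-st}p^\infty(t)\,dt=W_s\star(\phi-D(s)f),\qquad\operatorname{Re}s<0.$$
The value and the derivative at $x=1$ give
$$D=\frac{N_\phi}{N_f},\qquad\Phi(s):=\int_{-\infty}^0e^{-st}p_x^\infty(1,t)\,dt=M_\phi-M_f\frac{N_\phi}{N_f}.$$
These formulas continue $D$ and $\Phi$ meromorphically to $\mathbb C$, as quotients of entire functions of order less than one. In the left half-plane, $|D|+|\Phi|\le C/|\operatorname{Re}s|$. In particular, any pole of $D$ on the imaginary axis is simple.

Under (T), $M_f$ cancels these poles, and $\Phi$ has no pole in the right half-plane. Thus $\Phi$ is entire. By Lemma 2.6 it is constant, and the constant is zero. By continuity, $p_x^\infty(1,0)=0$.

Under (O), $D$ is entire, and the same argument gives $d^\infty=0$. Hence $p^\infty=0$.

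Since the sequences were arbitrary, all three limits follow. ∎

**Theorem 5.4.** *Assume (E). The maxima defining*
$$\omega_{\rm tr}=-\max\{\operatorname{Re}s:\ s\text{ is a pole of }M_f/N_f\},\qquad\omega_{\rm ob}=-\max\{\operatorname{Re}s:\ N_f(s)=0\}$$
*exist, and $\omega_{\rm ob}\le\omega_{\rm tr}<\infty$. For $T\ge2$, we have $\varepsilon_{\rm tr}(T)\le C_\omega e^{-\omega T}$ if $0<\omega<\omega_{\rm tr}$, and $\varepsilon_{\rm ob}(T)\le C_\omega e^{-\omega T}$ if $0<\omega<\omega_{\rm ob}$.*

*Proof.* Lemma 2.3 and Watson's lemma give
$$N_f(s)=\frac{c\,\Gamma(\nu+1)}{\beta}\rho^{-\beta-\nu}e^{(1-a)\rho}(1+o(1)),\qquad|\arg s|\le\theta_1.\tag{5.2}$$
So $N_f$ has finitely many zeros in each right half-plane. Also $M_f-\rho N_f=O(|\rho|^{-\alpha})$, so $Q=M_f/N_f$ equals $\rho+o(1)$ in the sector. If $Q$ were entire, Lemma 2.6 applied to $(Q(s)-Q(0))/s$ would make $Q$ constant, which is impossible. Hence both maxima exist.

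Take $x=1$ in the tracking case and any $x\in[0,1]$ in the other case. The function
$$H_\phi(x,s)=(W_s'\star\phi)(x)-\frac{(W_s'\star f)(x)}{N_f(s)}N_\phi(s)$$
is holomorphic near $\Sigma_\omega$. By (2.1) and (5.2), it is bounded there by $Ce^{2|s|^{1/\beta}}\|\phi\|_\infty$.

Let $\mathbf d\in\mathcal H_T$. Use (5.1) at $x=1$ to eliminate $d$. Differentiating (5.1) in $x$ then gives
$$\int_0^Te^{-st}p_x(x,t)\,dt=e^{-sT}H_{p(T)}(x,s)-H_{P_0}(x,s).\tag{5.3}$$

Choose $\gamma\in(1/\beta,\pi/(2\theta))$, and let $\Psi_\lambda(s)=\exp(-\lambda(s+\omega+1)^\gamma)$ for $\lambda>0$. It is the Laplace transform of an exponentially damped one-sided stable density [6, XIII.6]. These densities form an approximate identity as $\lambda\downarrow0$. On $\Sigma_\omega$ we have $|\Psi_\lambda|\le1$, and $\Psi_\lambda H_\phi$ decays rapidly.

Multiply (5.3) by $\Psi_\lambda(s)e^{st}/(2\pi i)$, with $0<t<T$, and integrate over the imaginary axis. The first term on the right contributes zero, by closing the contour to the right. In the second, move the contour to $\partial\Sigma_\omega$, where $|e^{st}|=e^{-\omega t}e^{-|\cos\theta||s+\omega|t}$. Let $\lambda\downarrow0$. The left side converges in $L^1$, and dominated convergence applies on the right because $1/\beta<1$. Therefore
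$$p_x(x,t)=-\frac1{2\pi i}\int_{\partial\Sigma_\omega}e^{st}H_{P_0}(x,s)\,ds$$
for almost every $t\in(0,T)$, and by continuity for $t=T$. The right side is at most $Ce^{-\omega t}$ in modulus for $t\ge1$. ∎

## 6. Reference Tracking Process

### 6.1. Reduction to an estimation problem

Given a continuous kernel $q$ on $0\le\sigma\le t$, consider the controller
$$\begin{cases}u=G_1(1,\cdot)*v,\qquad v=y_d-\partial_xG_0(1,\cdot)*y_m-\hat y,\\ \hat y(t)=\int_0^tq(t,\sigma)w_m(\sigma)\,d\sigma,\qquad w_m=z_m-G_0(0,\cdot)*y_m-G_1(0,\cdot)*v.\end{cases}\tag{6.1}$$
For given measurements, this is a linear Volterra equation for $v$ with a locally bounded kernel. It has a unique continuous solution.

By Theorems 4.1 and 4.2, any closed-loop solution has the form (4.1), so $w_m=w$. This determines $v$, and conversely this $v$ yields a closed-loop solution. Thus (6.1) is a controller, and (4.2) gives
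$$e(t)=p_x(1,t)-\hat y(t).\tag{6.2}$$

**Lemma 6.1.** *Let $K\subset[0,1]$ be compact, and let $\ell:K\times(0,\infty)\to X$ be continuous. Let $\eta$ be continuous, with*
$$\eta(t)>\sup\{|\langle\ell(x,t),\mathbf d\rangle|:\ x\in K,\ \mathbf d\in\mathcal H_t\}.$$
*There is a continuous kernel $q$ on $K\times[0,\infty)^2$ such that, for all data,*
$$\Big|\langle\ell(x,t),\mathbf d\rangle-\int_0^tq(x,t,\sigma)w(\sigma)\,d\sigma\Big|\le\eta(t)\|\mathbf d\|,\qquad x\in K,\ t\ge1.$$

*Proof.* By Theorem 4.1(ii), the functionals $\mathbf d\mapsto\int\chi w$, with $\chi\in C_c^\infty(0,t)$, form a subspace $V_t$ of $X$. The unit ball of its annihilator is $\mathcal H_t$. By the Hahn–Banach theorem, $\operatorname{dist}(\ell(x,t),V_t)<\eta(t)$.

For each $(x,t)\in K\times[1/2,\infty)$, choose $\chi$ for which the approximation error is strictly less than $\eta(t)$. The same $\chi$ works in a neighborhood of $(x,t)$, by continuity and because its support is compact in $(0,t)$. Combine these choices with a locally finite partition of unity. Convexity of the norm preserves the bound. Finally, multiply by a continuous cutoff equal to $0$ for $t\le1/2$ and to $1$ for $t\ge1$. ∎

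### 6.2. A necessary and sufficient condition for tracking

**Theorem 6.2.** *Under the assumptions of Section 3.1, the following are equivalent.*

(a) *Some controller gives $e(t)\to0$ for all $\mathbf d$, $d_2$ and $y_d$.*

(b) *Condition (T) holds.*

(c) *A linear controller (6.1) gives $|e(t)|\le\eta(t)\|\mathbf d\|$ for $t\ge1$, where $\eta(t)\to0$ is independent of $\mathbf d$, $d_2$ and $y_d$.*

*If (E) holds and $\omega_{\rm tr}>0$, one can take $\eta=C_\omega e^{-\omega t}$ for any $\omega\in(0,\omega_{\rm tr})$, and no controller gives $e=o(e^{-\omega_{\rm tr}t})$ for all data.*

*Proof.* Assume (b). By Theorem 5.3, there is a continuous $\eta>\varepsilon_{\rm tr}$ tending to zero. Lemma 6.1, applied to $p_x(1,t)$, and (6.2) give (c). Theorem 5.4 gives the exponential bound. Clearly (c) implies (a).

For the negative assertions, fix any controller and take $d_2=y_d=0$. Causality and uniqueness give the following principle.

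(H) Adding a datum hidden up to time $T$, with free response $p$, leaves $z_m$, $u$ and $\hat P$ unchanged on $(0,T]$ and adds $p$ to $P$ there.

Let $s_0$ be a zero of $N_f$ of order greater than $j$, and let $c\in\mathbb C$. For $t\in\mathbb R$, put
$$p_*(t)=-\operatorname{Re}\big(c\,\partial_s^j[e^{st}W_s\star f]_{s=s_0}\big),\qquad d_*(t)=\operatorname{Re}(c\,t^je^{s_0t}).\tag{6.3}$$
By Lemma 2.2, every time translate of this pair satisfies (3.2) with $d_2=0$, and $p_*(0,t)=p_*(1,t)=0$. If $s_0$ is a pole of $M_f/N_f$, let $j$ be the order of vanishing of $M_f$ at $s_0$, and take $c=-1/M_f^{(j)}(s_0)$. Then
$$\partial_xp_*(1,t)=\operatorname{Re}e^{s_0t}.$$

*Case 1: $\operatorname{Re}s_0=-\omega_{\rm tr}<0$, or $\operatorname{Re}s_0=0$ and $M_f(s_0)\ne0$.* The datum $(p_*(0),d_*)$ is bounded and hidden for all time. By (H), its error differs from that of the zero datum by $\operatorname{Re}e^{s_0t}$. The two errors cannot both be $o(e^{t\operatorname{Re}s_0})$. This proves optimality of the rate and necessity of the second part of (T).

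*Case 2: $\operatorname{Re}s_0>0$.* Here $d_*$ is unbounded, so we use truncated translates. Choose $S$ so large that $\sum_{k\ge1}|\partial_xp_*(1,-kS)|\le1/4$, and set
$$\mathbf d_k=\big(p_*(-kS),\ d_*(\cdot-kS)\mathbf 1_{(0,kS)}\big).$$
This datum is hidden up to time $kS$, and its free response is $p_*(t-kS)$ until then. Since $p_*$ and $d_*$ decay exponentially as $t\to-\infty$, the sum $\sum_k\epsilon_k\mathbf d_k$ is a bounded datum for any $\epsilon_k\in\{0,1\}$. It converges uniformly on bounded time intervals.

Choose the $\epsilon_k$ successively. By (H), adding $\mathbf d_k$ changes $e(kS)$ by $1$. We can therefore choose $\epsilon_k$ so that the $k$th partial sum gives $|e(kS)|\ge1/2$. The remaining terms are hidden up to time $kS$ and change $e(kS)$ by at most $1/4$. The full sum gives $|e(kS)|\ge1/4$ for every $k$, so (a) fails. ∎

## 7. Boundary Observer for Space FPDEs with an Unknown Source

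### 7.1. State estimation

Apply Lemma 6.1 to $p_x(x,t)$ with $K=[0,1]$. For an input $u=G_1(1,\cdot)*v$ with $v$ continuous, and with $w_m$ as in (6.1), define
$$\hat p(x,t)=-\int_x^1\!\int_0^tq(y,t,\sigma)w_m(\sigma)\,d\sigma\,dy,\qquad\hat P=\hat p+G_0*y_m+G_1*v.\tag{7.1}$$

**Theorem 7.1.** *Under the assumptions of Section 3.1, the following are equivalent.*

(a) *Some controller gives $\|\hat P(t)-P(t)\|_\infty\to0$ for all $\mathbf d$, $d_2$ and $y_d$.*

(b) *Condition (O) holds.*

(c) *A linear observer (7.1) gives $\|\hat P(t)-P(t)\|_{C^1}\le\eta(t)\|\mathbf d\|$ for $t\ge1$, where $\eta(t)\to0$ is independent of $\mathbf d$, $d_2$ and $v$.*

*If (E) holds and $\omega_{\rm ob}>0$, one can take $\eta=C_\omega e^{-\omega t}$ for any $\omega\in(0,\omega_{\rm ob})$, and no controller gives $\|\hat P-P\|_\infty=o(e^{-\omega_{\rm ob}t})$ for all data.*

*Proof.* We have $\hat P-P=\hat p-p$, and this difference vanishes at $x=1$. Thus Lemma 6.1 and Theorems 5.3 and 5.4 give (b)⇒(c) and the exponential bound. Taking $v=-\partial_xG_0(1,\cdot)*y_m$, for example, shows that (c) implies (a).

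Let $N_f(s_0)=0$. The function $W_{s_0}\star f$ is not identically zero, since otherwise Lemma 2.2 would give $\mathcal J^\beta f=0$. Take $j=0$ in (6.3), and choose $x_0$ and $c$ so that $p_*(x_0,t)=\operatorname{Re}e^{s_0t}$. The two cases in the proof of Theorem 6.2 now apply with $P(x_0,t)-\hat P(x_0,t)$ in place of $e(t)$, and $p_*(x_0,t)$ in place of $\partial_xp_*(1,t)$. Case 1 handles $\operatorname{Re}s_0\le0$, and Case 2 handles $\operatorname{Re}s_0>0$. ∎

### 7.2. Disturbance estimation

**Theorem 7.2.** *Under (O), there is a linear estimate $\hat d(t)=\int_0^tq_d(t,\sigma)w_m(\sigma)\,d\sigma$ such that $\hat d(t)-d(t)\to0$ for every $P_0$ and every bounded, uniformly continuous $d$.*

*Proof.* Extend $d$ by zero to negative times, and let $\langle\ell_j(t),\mathbf d\rangle=j\int_{t-1/j}^td$. By Theorem 5.3, there are times $t_j\uparrow\infty$ such that $\ell_j(t)$ and $\ell_{j+1}(t)$ are bounded by $1/j$ on $\mathcal H_t$ for $t\ge t_j$.

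Define $\ell=\ell_1$ before $t_1$. On $[t_j,t_{j+1}]$, interpolate linearly from $\ell_j(t)$ to $\ell_{j+1}(t)$. Lemma 6.1 applies to $\ell$ with some $\eta\to0$. Finally, $\langle\ell(t),\mathbf d\rangle-d(t)\to0$ by uniform continuity. ∎

## 8. Observer Based Output Regulation

### 8.1. Stability of the closed loop

The choice $\hat y=\hat p_x(1,\cdot)$ gives $e\to0$. However, $G_1$ contains an integrator, so the pressure could still drift away from every exactly tracking solution. One additional state prevents this.

Under (O), put $\lambda=M_f(0)/N_f(0)$ and $L\phi=M_\phi(0)-\lambda N_\phi(0)$. For a gain $m>0$, use in (6.1)
$$\hat y=\hat p_x(1,\cdot)+m(L\hat p-\xi),\qquad\dot\xi=\hat y+\lambda w_m,\qquad\xi(0)=0.\tag{8.1}$$
Solving for $\xi$ shows that $\hat y$ has the integral form required in (6.1).

**Theorem 8.1.** *Under the assumptions of Section 3.1, a controller for which $e\to0$ and $\|\hat P-P\|_\infty\to0$ for all data exists if and only if (O) holds.*

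*Under (O), the linear controller (6.1), (7.1), (8.1) has the following property. For all $\mathbf d$, $d_2$ and $y_d$, there is a solution $P^{\rm id}$ with the same disturbances, with initial state $P_0-\Gamma(\beta)LP_0$, and with $P^{\rm id}_x(1,t)=y_d(t)$ for all $t>0$, such that*
$$|e(t)|+\|\hat P(t)-P(t)\|_{C^1}+\|P(t)-P^{\rm id}(t)\|_\infty\le\eta(t)\|\mathbf d\|,\qquad t\ge1.$$
*Here $\eta(t)\to0$ is independent of the data. If (E) also holds, $\eta$ can be taken exponentially decreasing, and the first two terms can be given any rate $\omega<\omega_{\rm ob}$.*

*Proof.* Necessity follows from Theorem 7.1. Assume (O). The value and the derivative at $x=1$ of (3.2), written for $p$, give
$$-\int_0^tw=N_{p(t)-P_0}(0)-N_f(0)\int_0^td,\qquad\int_0^tp_x(1,\cdot)=M_{p(t)-P_0}(0)-M_f(0)\int_0^td.$$
Eliminating $d$ yields
$$Lp(t)=LP_0+\int_0^t\big(p_x(1,\cdot)+\lambda w\big).$$
Put $\zeta=Lp-\xi$ and $\tilde p=\hat p-p$. By (6.2) and (8.1),
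$$e=\dot\zeta=-m\zeta-\tilde p_x(1,\cdot)-mL\tilde p,\qquad\zeta(0)=LP_0.$$
The forcing is $O(t^{-1/\beta})\|\mathbf d\|$ on $(0,1]$. By Theorem 7.1, it tends to zero uniformly for $\|\mathbf d\|\le1$. Hence $\zeta$ and $e$ also tend to zero uniformly.

Define
$$P^{\rm id}=p+G_0*d_2+G_1*(v-e)-\Gamma(\beta)LP_0.$$
Constants solve the homogeneous equation. By Theorem 4.1(iii), $P^{\rm id}$ is therefore a solution with the stated initial state and with downstream gradient $y_d$. Moreover,
$$P-P^{\rm id}=G_1*e+\Gamma(\beta)LP_0=\Gamma(\beta)\zeta+\bar G_1*e.$$
This tends to zero by Theorem 4.1(i). Under (E), use the exponential observer of Theorem 7.1 and choose $m>\omega$. ∎

**Remark 8.2.** If $d$ is supplied to the controller, as it is through the exosystem state in [7], neither (O) nor (T) is needed. Take $\hat p=G(\cdot)f*d$ and $\hat y=\hat p_x(1,\cdot)$. Then $|e|+\|\hat P-P\|_{C^1}\le Ce^{-\omega_0t}\|P_0\|_\infty$ for $t\ge1$. For the initial state $P_0=0$ used in [7], both errors vanish identically.

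**Remark 8.3.** Let $y_d$ and $d_2$ be bounded. The kernels $\partial_xG_0(1,\cdot)$ and $(G(\cdot)f)'(1)$ decay exponentially and have integrals $1/\Gamma(\alpha)$ and $-M_f(0)$. Hence
$$P^{\rm id}(x,t)=\Gamma(\beta)\int_0^t\Big(y_d-\frac{d_2}{\Gamma(\alpha)}+M_f(0)\,d\Big)d\sigma+O(1).$$
The closed-loop pressure is bounded exactly when this integral is bounded. This balance comes from prescribing both the upstream flux and the downstream gradient.

### 8.2. Effect of measurement noise

Now let $z_m=P(0,\cdot)+n$, where $n$ is measurable and $|n|\le\delta$. Among the controllers that remain well posed for such measurements, define
$$\mathcal E(\delta)=\inf_{\text{controllers}}\ \sup_{\|d\|_\infty\le1,\ |n|\le\delta,\ P_0,\,d_2,\,y_d}\ \limsup_{t\to\infty}|e(t)|.$$

**Theorem 8.4.**

(i) *Under (T), $\mathcal E(\delta)\to0$ as $\delta\to0$.*

(ii) *Let $\alpha<1$. Let $f\ge0$ vanish near both endpoints and satisfy (O) and (E). There are $c,C>0$ such that, for small $\delta$,*
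$$c\,(\log1/\delta)^{-\frac{\alpha(1+2\alpha)}{1+\alpha}}\le\mathcal E(\delta)\le C\,(\log1/\delta)^{-\frac{\alpha(1+2\alpha)}{1+\alpha}}.$$

(iii) *If $\alpha=1$ and $f=\mathbf 1_{(a,b)}$ with $a+b<1$, then $\mathcal E(\delta)\le C\delta$.*

*All upper bounds are achieved by controllers (6.1) that are time invariant in the rescaled time.*

*Proof.* See Appendix B. ∎

## 9. Examples

**Proposition 9.1.** *Let $f\ne0$ be bounded, zero on $(0,a)$, and nonnegative and nonincreasing on $(a,1)$, where $0\le a<1$. Then (O) and (E) hold for every $\alpha\in(0,1]$.*

*Proof.* Condition (E) holds with $\nu=0$. For almost every $x>a$, write $f(x)=\varpi([x,1])$, where $\varpi$ is a finite positive measure on $(a,1]$. Since $Z_s'=sW_s$,
$$sN_f(s)=\int\big(Z_s(1-a)-Z_s(1-b)\big)\,\varpi(db).$$
If $\operatorname{Re}s\ge0$ and $s\ne0$, Lemma 2.4 gives $|Z_s(1-b)|<|Z_s(1-a)|$. The integral is therefore nonzero. Finally, $N_f(0)>0$. ∎

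This covers every $f=\mathbf 1_{(a,b)}$. For $\alpha=1$ and $f=1$, we get $N_f=(\cosh\rho-1)/s$ and $M_f/N_f=\rho\coth(\rho/2)$. Both optimal rates are then $4\pi^2$.

**Proposition 9.2.** *For every $\alpha\in(0,1]$, there are a polynomial $f>0$ on $[0,1]$ and a number $\Omega>0$ such that $N_f(i\Omega)=0\ne M_f(i\Omega)$. Thus (T) and (O) fail.*

*Proof.* Let $s_0=i\Omega$ with $\Omega$ large. By Lemma 2.3, $W_{s_0}(x)$ takes every argument as $x$ ranges over $[1/2,1]$. The values $N_f(s_0)$, for positive polynomials $f$, form a convex cone whose closure contains all these $W_{s_0}(x)$. The cone is therefore $\mathbb C$, and we can choose $f$ with $N_f(s_0)=0$.

If $M_f(s_0)=0$, add a small real polynomial $\phi$ with $N_\phi(s_0)=0\ne M_\phi(s_0)$. Such a $\phi$ exists. Otherwise $\operatorname{Re}W_{s_0}'$ would be a linear combination of $\operatorname{Re}W_{s_0}$ and $\operatorname{Im}W_{s_0}$, which fails as $x\downarrow0$. ∎

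By Case 1 of Theorem 6.2, a single sinusoidal disturbance with an unknown initial pressure already prevents regulation for this profile.

**Example 9.3.** Condition (T) does not imply (O). Let $\alpha=1$, and let $f$, extended by zero, be symmetric about $x_c$. Then $\int e^{\pm\rho(1-x)}f\,dx=e^{\pm\rho(1-x_c)}\int\cosh(\rho(x-x_c))f\,dx$, so
$$M_f/N_f=\rho\coth\big((1-x_c)\rho\big).\tag{9.1}$$
All poles are on the negative real axis, so (T) holds. For $f=\cos2\pi x$, however, $N_f(0)=0$.

## Conclusion

For a known bounded source profile and exact upstream measurements, asymptotic tracking under arbitrary bounded disturbances is equivalent to (T). Observer based regulation is equivalent to (O). Neither an exosystem nor a regulator equation is needed. Under (E), the zeros of $N_f$ and the poles of $M_f/N_f$ give the optimal rates.

The kernels that achieve zero asymptotic error come from $L^1$ approximation problems, and their size may grow with time. Theorem 8.4 describes what time-invariant kernels achieve under persistent noise. Unknown profiles and errors in the permeability are not treated here.

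## Appendix A. Proof of Theorem 4.1

**(i)** Let $s\in\Sigma_{\omega_0}$ be large and $\|\phi\|_\infty\le1$. Put $F=\int_0^1e^{-\rho y}\phi(y)\,dy=O(|\rho|^{-1})$. Lemma 2.3 gives
$$N_\phi=\tfrac1\beta\rho^{-\alpha}e^\rho F+O(|s|^{-1}),\qquad N_\phi/Z_s(1)=\rho^{-\alpha}F+O(|s|^{-1}e^{-\operatorname{Re}\rho}).$$
Also $Z_s'=sW_s=\frac\rho\beta e^{\rho x}+O(|\rho|)$. The growing exponentials cancel, leaving
$$R(s)\phi(x)=\tfrac1\beta\rho^{-\alpha}\int_x^1e^{\rho(x-y)}\phi(y)\,dy+O(|s|^{-1})=O(|s|^{-1}),$$
$$(R(s)\phi)'(x)=\tfrac1\beta\rho^{1-\alpha}\int_x^1e^{\rho(x-y)}\phi(y)\,dy+O(|\rho|^{-\alpha})=O(|\rho|^{-\alpha}).$$

Next, $W_s(1)/Z_s(1)=\rho^{-\alpha}+O(|\rho|^{-\alpha-\beta}e^{-\operatorname{Re}\rho})$. Hence $\|R_0\|_\infty=O(|\rho|^{-\alpha})$. On $[1/2,1]$,
$$R_0'=r_s'-\rho r_s+O(|\rho|^{-2\alpha})=O(|\rho|^{-\alpha}).$$
Finally, $\|R_1\|_\infty=O(|\rho|^{-1})$. Apply Lemma 2.5 with $\gamma=1$, $\alpha/\beta$ and $1/\beta$.

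**(ii)** The functionals $\phi\mapsto R(s)\phi(x)$ and $\phi\mapsto(R(s)\phi)'(x)$ have explicit $L^1$ kernels, continuous in $x$. The estimates above bound their $L^1$ norms. The contour integrals therefore converge in $C([0,1];L^1)$, locally uniformly in $t>0$. For the component $d$, use $G(\cdot)f\in L^1(0,\infty;C^1)$ and continuity of translations.

**(iii)** By causality, we may assume that $d_2$ and $v$ vanish for large $t$. The Laplace transform of (4.1) is
$$\mathcal LP=R(s)(P_0+f\,\mathcal Ld)+R_0\,\mathcal Ld_2+R_1\,\mathcal Lv.$$
By Lemma 2.2, it satisfies the transform of (3.2). By (i), $P$ is bounded on finite time intervals and continuous for $t>0$, so (3.2) holds. The first two terms vanish at $x=1$, which gives $u$.

It remains to prove $\partial_x(G_1*v)(1,t)=v(t)$. For $1/2\le x\le1$, the kernel $k=\partial_xG_1$ is the contour integral of $W_s(x)/W_s(1)$. On $\Sigma_{\omega_0}$,
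$$|W_s(x)/W_s(1)|\le Ce^{-c(1-x)|s|^{1/\beta}},\qquad|W_s'(x)/W_s(1)|\le C(1+|s|)^{1/\beta}.$$
The first bound gives $|k|\le C(1-x)^{-\beta}$. The second gives $|k_x|\le Ct^{-1-1/\beta}$, by Lemma 2.5. Since $k(1,t)=0$ for $t>0$,
$$|k(x,t)|\le C\min\{(1-x)^{-\beta},\ (1-x)t^{-1-1/\beta}\}.$$
Moreover, $\int_0^\infty k(x,t)\,dt=W_0(x)/W_0(1)=x^\alpha$ for $x<1$. Thus $k(x,\cdot)$ is an approximate identity as $x\uparrow1$, and it tends to zero uniformly away from $t=0$. It follows that $(k(x,\cdot)*v)(t)\to v(t)$ for $t>0$. The mean value theorem gives (4.2). ∎

## Appendix B. Proof of Theorem 8.4

Put $h(t)=(G(t)f)(0)$ and $g(t)=(G(t)f)'(1)$, so that
$$\mathcal Lh=N_f/Z_s(1),\qquad\mathcal Lg=Z_s'(1)\,\mathcal Lh-M_f.$$
With noise, $w_m=w+n$. If $\hat y=q*w_m$ with $q$ continuous and integrable, then (6.2) gives
$$\limsup_{t\to\infty}|e(t)|\le\|g-q*h\|_{L^1}+\delta\|q\|_{L^1}.\tag{B.1}$$

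**(i)** Fix $\eta>0$. By Theorem 5.3 and the first step of Lemma 6.1, there are $t_0$ and $\chi\in C_c^\infty(0,t_0)$ such that $|p_x(1,t_0)-\int\chi w|\le\eta\|\mathbf d\|$ for all data. By uniqueness, this applies on each window $(t-t_0,t)$, with initial state $p(t-t_0)$. Since $\limsup\|p(t)\|_\infty\le C$, the kernel $q(\sigma)=\chi(t_0-\sigma)$ gives $\limsup|e|\le C\eta+\delta\|\chi\|_{L^1}$. Let $\delta\to0$, and then $\eta\to0$.

**(iii)** Put $x_c=(a+b)/2<1/2$. By (9.1),
$$\mathcal Lg/\mathcal Lh=-\rho\cosh(x_c\rho)/\sinh((1-x_c)\rho).$$
This function is holomorphic near $\Sigma_1$ and decays faster than any power there. By Lemma 2.5, it is the transform of a continuous $q\in L^1$ with $q*h=g$. Apply (B.1).

**(ii)** Put $\gamma=2-1/\beta\in(1,2)$. The exponent in the statement is $\alpha\gamma$.

*The two kernels.* Here $a>0$, so (5.2) gives $|\mathcal Lh|\le Ce^{-c|s|^{1/\beta}}$ on $\Sigma_{\omega_0}$. Inversion on the line $\operatorname{Re}s=\Omega$ gives $|h(t)|\le Ce^{\Omega t-c\Omega^{1/\beta}/2}$. Taking $\Omega=(c/4t)^{\beta/\alpha}$ yields
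$$|h(t)|\le Ce^{-c't^{-1/\alpha}}.\tag{B.2}$$

Since $Z_s'(1)-\rho Z_s(1)=O(|\rho|)$,
$$\mathcal Lg=\int_0^1(\rho r_s-r_s')(1-x)f(x)\,dx+O(|\rho\,\mathcal Lh|).$$
On the support of $f$, the argument $1-x$ stays away from zero. Expansion (2.2) therefore gives
$$\mathcal Lg=-c_fs^{-\gamma}+O(|s|^{-2}),\qquad c_f=\frac1{\Gamma(-\beta)}\int_0^1\frac{f(x)}{(1-x)^{1+\beta}}\,dx>0.$$
Apply Lemma 2.5 to $\mathcal Lg+c_f(s+\omega_0+1)^{-\gamma}$ and to $\mathcal Lg$. This gives
$$g(t)=-\frac{c_f}{\Gamma(\gamma)}t^{\gamma-1}+O(t)\quad(t\downarrow0),\qquad|g^{(j)}(t)|\le Ct^{\gamma-1-j}\quad(t>0,\ j\le2).\tag{B.3}$$

*Lower bound.* Let $T=c_1(\log1/\delta)^{-\alpha}$. By (B.2), for small $c_1$ and $\delta$ we have $T<1$ and $\int_0^T|h|\le\delta$. For integers $k\ge1$, put
$$d^k=\mathbf 1_{(k-T,k]},\qquad n^k=-(h*d^k)\mathbf 1_{(k-T,k]}.$$
Adding $(d^k,n^k)$ leaves the measurement, and hence the control, unchanged up to time $k$. It changes $e(k)$ by $\int_0^Tg$. Later pulses do not affect $e(k)$.

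For any controller, we can thus decide successively whether to include each pulse so that $|e(k)|\ge\frac12|\int_0^Tg|$ for all $k$. The supports are disjoint, so $|d|\le1$ and $|n|\le\delta$. By (B.3), $\mathcal E(\delta)\ge cT^\gamma$.

*Upper bound.* Let $\Lambda=2/\cos(\pi/2\beta)$, and let $\Omega$ be large. The function
$$\Psi(s)=\exp\big(-\Lambda[(s+\Omega)^{1/\beta}-\Omega^{1/\beta}]\big)$$
is the transform of an exponentially tilted stable probability density $\psi$ on $(0,\infty)$. Its mean is $T=\Lambda\Omega^{-\alpha/\beta}/\beta$. Define $q$ by
$$\mathcal Lq=(2\Psi-\Psi^2)\,\mathcal Lg/\mathcal Lh.$$

Fix $0<\omega<\min(\omega_0,\omega_{\rm ob})$. On $\operatorname{Re}s\ge-\omega$, the quotient $\mathcal Lg/\mathcal Lh$ is holomorphic, and (5.2) bounds it by $Ce^{|s|^{1/\beta}}$. For $\Omega\ge2\omega$, we have $|s+\Omega|\ge|s|$ there, so $|\Psi|\le e^{\Lambda\Omega^{1/\beta}-2|s|^{1/\beta}}$. Inversion on $\operatorname{Re}s=-\omega$ shows that $q$ is continuous, vanishes for $t\le0$, and satisfies $\|q\|_{L^1}\le Ce^{2\Lambda\Omega^{1/\beta}}$.

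Extend $g$ by zero to $t<0$. Since $g(0+)=0$, it belongs to $W^{1,1}(\mathbb R)$. Write $\Delta_\sigma g=g-g(\cdot-\sigma)$. By (B.3),
$$\|\Delta_\sigma g'\|_{L^1}\le2\int_0^{2\sigma}|g'|+\sigma\int_\sigma^\infty|g''|\le C\sigma^{\gamma-1}.$$
Hence $\|\Delta_{\sigma'}\Delta_\sigma g\|_{L^1}\le C\sigma'\sigma^{\gamma-1}$. Since $\mathcal L(g-q*h)=(1-\Psi)^2\mathcal Lg$, Jensen's inequality gives
$$\|g-q*h\|_{L^1}\le\iint\|\Delta_{\sigma'}\Delta_\sigma g\|_{L^1}\,\psi(\sigma)\psi(\sigma')\,d\sigma\,d\sigma'\le CT^\gamma.$$

Choose $2\Lambda\Omega^{1/\beta}=\frac12\log(1/\delta)$. Then (B.1) gives $\mathcal E(\delta)\le C(\log1/\delta)^{-\alpha\gamma}+C\delta^{1/2}$. The filter $2\Psi-\Psi^2$ used here is the classical "twicing" device [8]. ∎
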